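# A Short Convergence Proof for Value Propagation in Decentralized Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study value propagation, the decentralized multi-agent reinforcement learning algorithm of Qu et al. (2019), and give a short, self-contained proof of its convergence theorem. The disagreement between agents obeys a second-order recursion that factors into two conjugate contractions. This factorization and the descent inequality for the network average give a bound along every sample path, with no potential function. For mini-batches of size $m$ the rate is $\mathcal O(1/T+\sigma^2/m)$. This is $\mathcal O(1/T)$ when the mini-batch variance is $\sigma^2/T$, the value used in the original proof. That value requires $m=T$, whereas the original statement has $m=\sqrt T$. A two-agent example shows that the statement is false for $m=\sqrt T$ and that our dependence on $m$ is sharp.

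## 1 Introduction

In traffic networks, sensor fields and power grids, many agents must learn a joint behaviour without a central coordinator. Each agent sees its own reward and communicates only with its neighbors. Qu et al. (2019) designed *value propagation* for this form of multi-agent reinforcement learning (MARL). Every agent keeps a copy of a nonlinear value function, and a primal-dual consensus step pulls the copies together. Their main theorem gives an $\mathcal O(1/T)$ rate of convergence to stationarity, although the gradients are noisy and are biased by an inexact inner maximization.

Their proof adapts the analysis of Hong et al. (2017) and takes five lemmas. These bound the multiplier increments, the change in the augmented Lagrangian and the change in an auxiliary quadratic, then combine the last two into a tuned potential and bound that potential from below.

None of these steps is needed. Let $W$ be the symmetrized mixing matrix of the algorithm. The disagreement between agents is governed by the polynomial

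$$
I-2W\zeta+W\zeta^2=(I-\Phi\zeta)(I-\Phi^*\zeta),\qquad \Phi=W+\mathrm i\sqrt{W(I-W)} .
$$

Since $\Phi^*\Phi=W$, each factor contracts the disagreement directions in the ordinary Euclidean norm. The disagreement is therefore small compared with the movement of the iterates. Descent of the network average bounds that movement in terms of the disagreement, and one substitution finishes the proof.

**Contributions:** **[1]** We prove the convergence theorem from this identity. The proof keeps the original criterion, allows biased stochastic gradients and coupled objectives, and covers all step sizes admitted by the original analysis. **[2]** We correct the batch size in the statement. With batches of size $\sqrt T$, the worst-case rate is exactly of order $1/\sqrt T$.

## 2 Preliminaries

**Networked MDP** There are $N\ge2$ agents on the nodes of a connected undirected graph. They share a state $s$ and a discount factor $\gamma\in(0,1)$. Agent $i$ draws an action from its policy $\pi^i(s,a^i)$ and receives the reward $R_i(s,a)$, where $a$ is the joint action.

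**Graph matrices** Let $D$ be the degree matrix, with extreme degrees $d_{\min}$ and $d_{\max}$. Let $A$ be the signed incidence matrix, with one row per edge. The signless Laplacian is $L^+=2D-A'A$. We write $\kappa$ for the smallest nonzero eigenvalue of $\frac12D^{-1/2}A'AD^{-1/2}$.

Throughout, $A'$ is the transpose, $\Phi^*$ is the conjugate transpose, and $|\cdot|$ is the Euclidean or operator norm. For a finite sequence of vectors $a=(a^t)$, put

$$\|a\|=\Big(\sum_t|a^t|^2\Big)^{1/2}.$$

This is a norm, and shifting the indices or dropping terms does not increase it.

## 3 Value Propagation

### 3.1 Decentralized formulation

Agent $i$ holds a value function $V_i$, a policy $\pi^i$ and a dual function $\rho_i$. Their parameters are stacked into $\theta_V,\theta_\pi,\theta_\rho$, and we put $\theta=(\theta_V,\theta_\pi)$. If each agent has a vector of parameters, the graph matrices act on each coordinate separately.

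Let $\delta_i=R_i(s,a)+\gamma V_i(s')-\lambda N\log\pi^i(s,a^i)$, where $\lambda$ is the entropy weight. For $\eta\in[0,1]$, the objective of Qu et al. is

$$
\mathcal L(\theta,\theta_\rho)=\mathbb E\Big[\Big(\tfrac1N\sum_i(\delta_i-V_i(s))\Big)^2\Big]-\eta\,\mathbb E\Big[\Big(\tfrac1N\sum_i(\delta_i-\rho_i(s,a))\Big)^2\Big].\tag{1}
$$

The agents seek a stationary point of

$$\hat{\mathcal L}(\theta)=\max_{A\theta_\rho=0}\mathcal L(\theta,\theta_\rho)\qquad\text{subject to }A\theta_V=0 .$$

### 3.2 The algorithm

Start from a fixed $\theta^0$ and $\mu^0=0$. In round $t$, an inner loop returns an approximate maximizer $\tilde\theta_\rho^t$. The agents compute a stochastic gradient $\hat g^t=(\hat g_V^t,\hat g_\pi^t)$ from a mini-batch and update

$$
\begin{aligned}
\theta_V^{t+1}&=\tfrac12D^{-1}L^+\theta_V^t-\tfrac{\alpha_v}{2}D^{-1}\big(A'\mu^t+\hat g_V^t\big),\\
\theta_\pi^{t+1}&=\theta_\pi^t-\alpha_\pi\hat g_\pi^t,\\
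\mu^{t+1}&=\mu^t+\alpha_v^{-1}A\theta_V^{t+1}.
\end{aligned}\tag{2}
$$

**Remark on the algorithm.** The analysis of Qu et al. treats $\hat g^t$ as an unbiased gradient of (1) at $(\theta^t,\tilde\theta_\rho^t)$. In their pseudocode each agent differentiates its own residual, which gives an unbiased gradient of the generally different function

$$
\sum_i\mathbb E\big[(\delta_i-V_i(s))^2-\eta(\delta_i-\rho_i(s,a))^2\big].\tag{3}
$$

Our proof does not use the form of the objective. Below, $\mathcal L$ is either (1) or (3), whichever has its gradient sampled.

## 4 Theoretical Result

We use the hypotheses on which the proof of Qu et al. rests, namely their Assumption 2 and the noise model of their Appendix B.1. We need the lower bound only on the constraint set.

**Assumption 1.**

i) The function $\hat{\mathcal L}$ has an $L$-Lipschitz gradient and is bounded below on $\{A\theta_V=0\}$. The function $\mathcal L$ is differentiable, and the inner maximum is attained at some $\theta_\rho^*=\theta_\rho^*(\theta)$.

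ii) Given the past and $\tilde\theta_\rho^t$, the vector $\hat g^t$ is the average of $m$ independent samples with mean $\nabla_\theta\mathcal L(\theta^t,\tilde\theta_\rho^t)$. The value block and the policy block of one sample each have variance at most $\sigma^2$.

The original convergence criterion is the squared norm of the gradient of the augmented Lagrangian at $(\theta^t,\mu^{t-1})$, plus the squared constraint violation. By the multiplier update in (2), it equals

$$
Q_t=|\nabla_{\theta_V}\hat{\mathcal L}(\theta^t)+A'\mu^t|^2+|\nabla_{\theta_\pi}\hat{\mathcal L}(\theta^t)|^2+|A\theta_V^t|^2 .
$$

**Theorem 1.** *Let Assumption 1 hold. Suppose that in every round the value and policy blocks of*

$$\nabla_\theta\mathcal L(\theta^t,\tilde\theta_\rho^t)-\nabla_\theta\mathcal L(\theta^t,\theta_\rho^*)$$

*have norms at most $c_1/\sqrt T$ and $c_2/\sqrt T$ respectively. Let the positive step sizes satisfy*

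$$
\max\Big\{\frac{\alpha_v}{2d_{\min}},\ \alpha_\pi\Big\}\le\frac{\kappa}{6L}.\tag{4}
$$

*Then*

$$
\min_{1\le t\le T}\mathbb E\,Q_t\le\frac1T\sum_{t=1}^T\mathbb E\,Q_t\le C\Big(\frac{1+c_1^2+c_2^2}{T}+\frac{\sigma^2}{m}\Big),
$$

*where $C$ depends only on the graph, the step sizes, $\hat{\mathcal L}$ and $\theta^0$. In particular, the rate is $\mathcal O(1/T)$ whenever $\sigma^2/m=\mathcal O(1/T)$.*

The proof is in Appendix B.

**Remarks:**

**(1)** The original statement takes $m=\sqrt T$, but the last step of its proof uses $\sigma^2/T$ for the mini-batch variance. Theorem 1 gives the claimed rate for that variance. For $m=\sqrt T$ it gives $\mathcal O(1/\sqrt T)$, and Section 6.1 shows that no proof can give more.

**(2)** Condition (4) contains the original range of step sizes. That analysis uses a step $\alpha=1/\beta$ with $\beta\ge2cL$ and $c\ge6|L^+|/\sigma_{\min}$, where $\sigma_{\min}$ is the smallest nonzero eigenvalue of $A'A$. We have $|L^+|\ge d_{\max}$, and $AD^{-1}A'\succeq AA'/d_{\max}$ gives $\kappa\ge\sigma_{\min}/(2d_{\max})$. Hence $\alpha L\le\sigma_{\min}/(12d_{\max})\le\kappa/6$.

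**(3)** The main text of Qu et al. imposes smoothness on the function approximators, while their proof imposes it on the objective. Section 6.2 shows that the former alone is not enough.

## 5 Related work

The update (2) is a linearized form of Prox-PDA (Hong, 2016; Hong et al., 2017), whose potential function Qu et al. (2019) extend to inexact gradients. The quadratic form in our Lemma 1 appears there as one term of the potential. We use the fact that it contracts by itself in the disagreement directions. Ou and Lu (2026) place Prox-PDA in a larger family of primal-dual methods.

Eliminating the multiplier gives the two-step recursion of EXTRA (Shi et al., 2015), and treating the average and the disagreement separately is standard for such methods. Tang et al. (2018) meet the same characteristic polynomial in their analysis of D². They solve the recursion one eigenvalue at a time and estimate the resulting convolution sums. Our $\Phi$ is the matrix form of its complex roots. Alghunaim and Yuan (2022) cover EXTRA and related methods through two successive transformations and a similarity factorization. Their results give finer noise bounds, for separable objectives with unbiased gradients.

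The closest work, and the shortest earlier argument we know, is that of Qin and Pu (2025) for deterministic EXTRA with a separable objective. Our proof shares its outline. They bound the spectral radius of a $2N\times2N$ matrix by a calculation with three cases, use it as a one-step contraction factor, and couple two summed inequalities through a tuned Young parameter. Their matrix sends $(0,z)$ to $(z,z)$ for $z\perp\mathbf 1$, so the contraction step also needs an adapted norm. The identity $\Phi^*\Phi=W$ replaces both the eigenvalue calculation and the construction of that norm.

Closing a loop of estimates between norms of whole sequences is the small-gain method. In decentralized optimization, arguments of this kind appear in Xu et al. (2015) and Nedić et al. (2017). Our contribution is to combine it with the factorization, which reduces the theorem to inequalities (8) and (9) below.

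## 6 Two-agent examples

Take two agents joined by an edge, each with a single action. The states are $s=\pm1$, and every transition is uniform. Sampled states are independent and uniform. Let $\gamma=\frac12$, $\eta=0$ and $V_i(s)=h(\theta_i)$ with $\theta_i\in\mathbb R$. The policies and dual functions then play no role, and $c_1=c_2=0$.

### 6.1 The batch size

Let $R_1(s)=R_2(s)=s$ and $\theta^0=0$. Let $h$ be smooth and compactly supported, with $h(\vartheta)=\vartheta$ on $[-3,3]$. Then (1) becomes

$$\hat{\mathcal L}(\theta)=\mathbb E\Big[\Big(s-\frac{h(\theta_1)+h(\theta_2)}4\Big)^2\Big]=1+\frac{(h(\theta_1)+h(\theta_2))^2}{16}.$$

The approximator and the objective are bounded with Lipschitz gradients, and the sampled gradients are bounded. Thus Assumption 1 and the hypotheses of Qu et al. all hold.

**Proposition 1.** *In this example, $\mathbb E\,Q_t\ge\alpha_v^2/(128m)$ for every $t\ge1$ and every $0<\alpha_v\le4$. Hence, for a fixed step size and $m=\lceil\sqrt T\rceil$, the quantity $\min_{1\le t\le T}\mathbb E\,Q_t$ is not $\mathcal O(1/T)$.*

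*Proof.* At $\theta_1=\theta_2=\vartheta\in[-2,2]$, both agents have the sampled gradient $(\vartheta-2s)/4$. They therefore stay in agreement, $\mu$ stays zero, and (2) reads

$$\vartheta^{t+1}=(1-a)\vartheta^t+2a\bar s^t,\qquad a=\alpha_v/8,$$

where $\bar s^t$ is the mean of $m$ independent signs. This is a convex combination, so $\vartheta^{t+1}\in[-2,2]$. Its conditional variance is $4a^2/m$. Since $Q_t=(\vartheta^t)^2/8$, we get $\mathbb E\,Q_t\ge a^2/(2m)$. ∎

For objective (3), the same proof applies with $a=\alpha_v/4$ and $Q_t=(\vartheta^t)^2/2$. Changing $h$ outside $[-3,3]$ makes $L$ as large as we like, so the example covers every constant in the rule $\alpha_v\propto1/L$.

### 6.2 The smoothness assumption

Now take zero rewards and $h(\vartheta)=\vartheta^2$, which is bounded below and has a Lipschitz gradient. There is no sampling noise. From equal initial parameters, the iteration for (1) is

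$$\vartheta^{t+1}=\vartheta^t\big(1-\tfrac{\alpha_v}4(\vartheta^t)^2\big).$$

It diverges whenever $\alpha_v(\vartheta^0)^2>8$.

## A Details on Value Propagation

We rescale (2) so that the value and policy updates become one recursion. Define the block-diagonal matrices

$$
M=\operatorname{diag}\big(\tfrac{\alpha_v}2D^{-1},\ \alpha_\pi I\big)^{1/2},\qquad K=\operatorname{diag}\big(\tfrac12D^{-1/2}A'AD^{-1/2},\ 0\big),\qquad W=I-K .
$$

The quadratic form of $L^+=2D-A'A$ is the sum of $(x_i+x_j)^2$ over the edges. Hence $0\preceq K\preceq I$, and the spectrum of $K$ lies in $\{0\}\cup[\kappa,1]$. Put

$$
x^t=M^{-1}\theta^t,\qquad f(x)=\hat{\mathcal L}(Mx),\qquad g^t=M\hat g^t,\qquad p^t=M\begin{pmatrix}A'\mu^t\\0\end{pmatrix}.
$$

Then $p^t\in\operatorname{range}K$, and (2) becomes

$$
x^{t+1}=Wx^t-g^t-p^t,\qquad p^{t+1}=p^t+Kx^{t+1}.\tag{5}
$$

The constraint set becomes $\ker K$. The gradient of $f$ is Lipschitz with constant $\ell=L|M|^2$, and (4) says that $\ell\le\kappa/6$. The criterion is

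$$
Q_t=\big|M^{-1}(\nabla f(x^t)+p^t)\big|^2+\alpha_v|K^{1/2}x^t|^2.\tag{6}
$$

## B Convergence Proof

### B.1 The primal update

In both lemmas, $K$ is any real symmetric matrix with spectrum in $\{0\}\cup[\kappa,1]$, where $0<\kappa\le1$, and $W=I-K$.

**Lemma 1.** *Let $y^0,\dots,y^T\in\operatorname{range}K$, with $y^t=0$ for $t<0$. For $0\le t\le T$ put*

$$d^t=y^t-y^{t-1},\qquad u^t=y^t-2Wy^{t-1}+Wy^{t-2}.$$

*Then $Z=\big(\|K^{1/2}y\|^2+\|W^{1/2}d\|^2\big)^{1/2}$ satisfies*

$$Z\le\frac2\kappa\|u\|,\qquad \|y\|\le\frac Z{\sqrt\kappa},\qquad \|d\|\le2Z .$$

*Proof.* Let $\Phi=W+\mathrm i(WK)^{1/2}$, so that $\Phi+\Phi^*=2W$ and $\Phi\Phi^*=\Phi^*\Phi=W$. For $0\le t\le T$ put $z^t=y^t-\Phi^*y^{t-1}$, and let $z^{-1}=0$. Then

$$z^t=\Phi z^{t-1}+u^t.$$

Since the $y^t$ are real,

$$|z^t|^2=|y^t|^2-2\langle y^t,Wy^{t-1}\rangle+\langle y^{t-1},Wy^{t-1}\rangle=|K^{1/2}y^t|^2+|W^{1/2}d^t|^2,$$

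so $\|z\|=Z$. Each $z^t$ is orthogonal to $\ker K$, which gives $|\Phi z^t|=|W^{1/2}z^t|\le\sqrt{1-\kappa}\,|z^t|$. Therefore $Z\le(1-\kappa/2)Z+\|u\|$, which is the first claim.

The second claim holds because $K\succeq\kappa I$ on its range. For the third, use $\|d\|^2=\|K^{1/2}d\|^2+\|W^{1/2}d\|^2$ and $\|K^{1/2}d\|\le2\|K^{1/2}y\|$. ∎

The next lemma is deterministic and allows arbitrary gradient errors. Let $P$ be the orthogonal projection onto $\operatorname{range}K$. Split each iterate into its disagreement $y^t=Px^t$ and its average $\bar x^t=x^t-y^t$.

**Lemma 2.** *Let $f$ be bounded below on $\ker K$, and let $\nabla f$ be $\ell$-Lipschitz with $\ell\le\kappa/6$. Suppose (5) holds for $0\le t<T$, with $p^0\in\operatorname{range}K$ and $g^t=\nabla f(x^t)+\epsilon^t$. Put*

$$S=|y^0|+|\nabla f(x^0)+p^0|+\big(f(\bar x^0)-\inf_{\ker K}f\big)^{1/2}+\|\epsilon\| .$$

*Then*

$$
\sum_{t=1}^T\Big(|\nabla f(x^t)+p^t|^2+|K^{1/2}x^t|^2\Big)\le\Big(\frac{60\,S}\kappa\Big)^2.\tag{7}
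$$

*Proof.* For $0\le t<T$ write $v^t=x^{t+1}-x^t$ and $\bar v^t=\bar x^{t+1}-\bar x^t$. Take $d$, $u$ and $Z$ from Lemma 1.

*The disagreement.* Subtracting consecutive instances of (5) eliminates the multiplier:

$$x^{t+1}-2Wx^t+Wx^{t-1}=-(g^t-g^{t-1}),\qquad 1\le t<T.$$

Thus $u^{t+1}=-P(g^t-g^{t-1})$ for these $t$. The first two terms are $u^0=y^0$ and $u^1=-Wy^0-P(g^0+p^0)$. By the triangle inequality and the Lipschitz bound,

$$\|u\|\le\ell\|v\|+2|y^0|+|\nabla f(x^0)+p^0|+2\|\epsilon\|\le\ell\|v\|+2S .$$

Lemma 1 now gives

$$
Z\le\tfrac13\|v\|+4S/\kappa.\tag{8}
$$

*The average.* Every $p^t$ lies in $\operatorname{range}K$, so projecting (5) onto $\ker K$ gives $\bar v^t=-(I-P)g^t$. In particular, $\langle g^t,\bar v^t\rangle=-|\bar v^t|^2$. The error $e^t=g^t-\nabla f(\bar x^t)$ satisfies $|e^t|\le\ell|y^t|+|\epsilon^t|$. By smoothness and $|e^t||\bar v^t|\le|e^t|^2+\frac14|\bar v^t|^2$,

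$$
f(\bar x^{t+1})-f(\bar x^t)\le\langle g^t-e^t,\bar v^t\rangle+\tfrac\ell2|\bar v^t|^2\le-\tfrac12|\bar v^t|^2+|e^t|^2 .
$$

Summing over $t$, taking square roots and using $\ell\|y\|\le Z/6$, we obtain

$$\|\bar v\|\le\sqrt2\,(S+\ell\|y\|)\le2S+\tfrac14Z .$$

Since $v^t=\bar v^t+d^{t+1}$ and $\|d\|\le2Z$, it follows that

$$
\|v\|\le\tfrac94Z+2S.\tag{9}
$$

*Conclusion.* Substituting (9) into (8) gives $Z\le\frac34Z+5S/\kappa$. Hence $Z\le20S/\kappa$ and $\|v\|\le47S/\kappa$. By (5),

$$\nabla f(x^{t+1})+p^{t+1}=\nabla f(x^{t+1})-\nabla f(x^t)-Wv^t-\epsilon^t .$$

This sequence has norm at most $(1+\ell)\|v\|+\|\epsilon\|\le56S/\kappa$. Also $\|K^{1/2}x\|=\|K^{1/2}y\|\le Z$. Since $56^2+20^2<60^2$, inequality (7) follows. ∎

*Proof of Theorem 1.* Apply Lemma 2 in the coordinates of Appendix A, where $\epsilon^t=M(\hat g^t-\nabla\hat{\mathcal L}(\theta^t))$.

With $\theta_\rho^*=\theta_\rho^*(\theta^t)$ held fixed, the function $\hat{\mathcal L}-\mathcal L(\cdot,\theta_\rho^*)$ is nonnegative and vanishes at $\theta^t$. Hence $\nabla\hat{\mathcal L}(\theta^t)=\nabla_\theta\mathcal L(\theta^t,\theta_\rho^*)$. Splitting each error into its conditional mean and its fluctuation therefore gives

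$$\mathbb E\|\epsilon\|^2\le|M|^2\big(c_1^2+c_2^2+2\sigma^2T/m\big).$$

Write $S=S_0+\|\epsilon\|$, where $S_0$ is deterministic and does not depend on $T$. By (6), (7) and $S^2\le2S_0^2+2\|\epsilon\|^2$,

$$
\sum_{t=1}^T\mathbb E\,Q_t\le\frac{7200\max\{|M^{-1}|^2,\alpha_v\}}{\kappa^2}\Big(S_0^2+|M|^2\big(c_1^2+c_2^2+2\sigma^2T/m\big)\Big).
$$

Dividing by $T$ proves the theorem. ∎

### B.2 The dual update

Like the original theorem, Theorem 1 takes the accuracy of the inner loop as a hypothesis. Qu et al. also remark that this loop approaches a stationary point, and Lemma 2 proves that too.

For fixed $\theta$, the inner loop is (2) applied to $-\mathcal L(\theta,\cdot)$, with step size $\alpha_\rho$ and no policy block. Suppose this function has an $L$-Lipschitz gradient and is bounded below on $\{A\theta_\rho=0\}$. Suppose also that $\alpha_\rho\le\kappa d_{\min}/(3L)$ and that the mini-batch gradients are unbiased with variance at most $\sigma^2/m$. Then Lemma 2 bounds the expected criterion, averaged over $T_{\rm dual}$ steps, by $\mathcal O(1/T_{\rm dual}+\sigma^2/m)$. The constant depends on the starting point of the loop. A multiplier carried over from the previous round is allowed, because the lemma accepts every $p^0\in\operatorname{range}K$.
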